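\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newfloat{procedure}{tbp}{lop}\floatname{procedure}{Procedure}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Dim}{\mathcal D}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Dimension-Adaptive Sliding for Sums of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

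\begin{document}
\maketitle

\begin{abstract}
Convex objectives are often sums of terms with separate oracles and unrelated structure. We show that, for a fixed number of terms, each oracle can be called about as rarely as if its term were minimized alone. The regularity of a term is described by a convex, even bound of at most quadratic growth on its linearization error. Kolmogorov widths assign an effective dimension to this bound. One deterministic cutting-plane method certifies accuracy $\eps$ for a sum of $m$ terms with $O(m^{12}b_j)$ exact first-order calls to term $j$, for all $j$ at once. Here $b_j$ is a supplied upper bound on the effective dimension of term $j$ and on $\log(4mRG/\eps)$, where $R$ and $G$ are known bounds on the domain and the subgradients. The method is told nothing else about the terms. On a Euclidean ball, and for $G$ large enough, the effective dimension is also a lower bound for deterministic minimization of the term alone. This holds up to a constant for ellipsoidal classes and up to a $\log\log$ factor in general. For example, a nonsmooth term that depends on an unknown $k$-dimensional subspace and an $M$-smooth term can be minimized together with $O(k\log(2RG/\eps))$ and $O(\sqrt{MR^2/\eps}+\log(2RG/\eps))$ calls, respectively. When the subspaces are unknown, deterministic methods cannot avoid a factor of order $m/\log m$. All bounds count oracle calls only.
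\end{abstract}

\section{Introduction}
\label{sec:intro}
The number of subgradients needed to certify a convex minimization problem can be far smaller than its ambient dimension suggests. Suppose that the domain is a ball of radius $R$ and that the subgradients have norm at most $G$. If they lie in an unknown $k$-dimensional space, the cutting-plane method of Gladin \cite{gladin2026} certifies accuracy $\eps$ with $O(k\log(2+kRG/\eps))$ oracle calls. A known quadratic regularizer does not spoil this bound, because its gradients stay in the space already discovered.

A second black-box term does spoil it. Let $f_1$ be nonsmooth with $k$ hidden directions, and let $f_2$ be $M$-smooth in all directions. Alone, they cost about $k\log(1/\eps)$ and $\sqrt{MR^2/\eps}$ calls. Their sum is neither low-dimensional nor smooth. Nesting a method for one term inside a method for the other charges the inner oracle the product of the two counts. Gradient sliding \cite{lan2016} keeps the count for $f_2$, but its bound for $f_1$ is of order $(RG/\eps)^2$.

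This leads to the question of the paper: \emph{can every term of a convex sum keep its own dimension-adaptive oracle complexity, whatever the other terms are?} For a fixed number of terms the answer is yes, up to a constant factor and an additive logarithm. The terms may be smooth in some directions and nonsmooth in others, and their geometries may be unknown and unrelated.

The method gives each term its own localizer and its own Gaussian measure. The terms share only a center, and each checks a running average of the centers at its own frequency. Acceleration comes from the fact that successive gradients along this average form a slowly moving path. The corresponding cuts therefore leave a set of large Gaussian measure around the solution.

\paragraph{Contributions.}
\begin{itemize}
\item For a sum of $m$ terms on a compact convex set, we give a deterministic method that produces an accuracy certificate with $O(m^{12}b_j)$ calls to oracle $j$ (Theorem~\ref{thm:main}). The input $b_j$ must bound the effective dimension of term $j$ and $\log(4mRG/\eps)$. Without this input, the count grows by the sum of the logarithms of the effective dimensions (Corollary~\ref{cor:free}).
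\item On a Euclidean ball, with $G$ large enough, we prove that the effective dimension bounds the deterministic complexity of a single term from below (Theorem~\ref{thm:lower}). The loss is a constant for ellipsoidal classes and a $\log\log$ factor otherwise. For fixed $m$, there is thus no trade-off between the oracles beyond these losses and the additive logarithm (Corollary~\ref{cor:opt}).
\item We show that a deterministic method needs $m(m+1)/2$ calls in total for $m$ terms that each depend on one unknown direction, in high dimension and at accuracy below $1/\sqrt m$ (Theorem~\ref{thm:many}). Some polynomial dependence on $m$ is therefore necessary.
\end{itemize}

\paragraph{Relation to prior work.}
Separation of oracle complexities is known for a smooth and a Lipschitz term \cite{lan2016}, for two smooth terms \cite{lanouyang2022,ivanova2022}, and for several smooth terms by recursion \cite{kovalev2024}. These results measure regularity by one constant per term in a fixed norm, and they do not give cutting-plane rates. Mixed-oracle methods run a gradient method inside a cutting-plane method and multiply the counts \cite{gladin2021}. For nonsmooth terms that depend on known groups of coordinates, Dong et al.\ \cite{dong2022} obtain a total count nearly linear in the sum of the group sizes, and Ghadiri et al.\ \cite{ghadiri2024} give a weighted version. We borrow from them the idea of a weighted potential with one localizer per term. Their bounds have a much better dependence on $m$, but they need the groups and do not exploit smoothness.

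For a single function, universal methods adapt to the H\"older exponent in a given norm \cite{nesterov2015,lan2015}. Spectral decay is exploited in \cite{liu2023}, and centers of localization sets are combined with acceleration in \cite{bubecklee2016}. Recent work obtains nearly optimal rates for known $\ell_p/\ell_q$ geometries from stable centers of nested sets \cite{martinez2026a,martinez2026b,loginov2026}. Our averaging step is that of accelerated level methods \cite{lan2015}, and our barrier is a Gaussian version of the entropic barrier \cite{bubeckeldan2015}. The stopping test is the usual affine-minorant certificate \cite{nemirovski2010,gladin2026}.

The lower bound combines nested boxes \cite{nemirovski1983}, shattering \cite{srebro2012}, and smoothing of a maximum of affine functions \cite{guzman2015}. Nested cubes are also used for smooth functions in \cite{alldim2026}. We include a proof because the comparison with Theorem~\ref{thm:main} requires general classes and absolute constants.

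\paragraph{Notation.}
Norms are Euclidean, $\Ball$ is the unit ball of $\R^d$, and $\Pi_V$ is the orthogonal projection onto $V$. We write $\log_+t=\max\{\log t,0\}$, with $\log_+0=0$, and $\omega^*$ for the convex conjugate of $\omega$. The Kolmogorov widths of a bounded set $A$ are
\[
 w_k(A)=\inf_{\dim V<k}\ \sup_{h\in A}\dist(h,V),\qquad k\ge1,
\]
where $V$ ranges over linear subspaces. The constants $c,C$ and those in $O(\cdot)$ are absolute.

\section{The problem and effective dimension}
\label{sec:problem}
Let $X\subseteq R\Ball$ be a known nonempty compact convex set, and consider
\begin{equation}
 F_*=\min_{x\in X}\Big\{F(x):=\sum_{j=1}^m f_j(x)\Big\}.
\end{equation}
A call to oracle $j$ at $x$ returns $f_j(x)$ and a subgradient of $f_j$ at $x$.

A \emph{modulus} is an even convex function $\omega:\R^d\to[0,\infty)$ with $\omega(0)=0$ and $\omega(tv)\le t^2\omega(v)$ for all $t\ge1$. The class $\mathcal F(\omega)$ consists of the convex functions $f:\R^d\to\R$ such that
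\begin{equation}
 f(x+v)\le f(x)+\ip gv+\omega(v)\qquad\text{for all }x,v\text{ and }g\in\partial f(x).
 \label{eq:class}
\end{equation}

\begin{assumption}
\label{ass:main}
Each $f_j$ belongs to $\mathcal F(\omega_j)$ for some modulus $\omega_j$. The subgradients returned at points of $X$ have norm at most $G$, and $0<\eps\le RG$.
\end{assumption}

The moduli are not given to the method. The bound $G$ affects the number of calls only through
\[
 \Lambda=\log(4mRG/\eps)>1.
\]

\paragraph{Effective dimension.}
Let $W_\omega(\delta)=\{h:\omega^*(h)\le\delta\}$. This compact symmetric convex set contains the change of the subgradient between any two points whose linearization error is at most $\delta$; see Lemma~\ref{lem:basic}. Define
\begin{equation}
 \Dim_\omega(\eps)=1+\sum_{k\ge1}\log_+a_k,\qquad
 a_k=\frac{R\,w_k\big(W_\omega(\eps/k)\big)}{\sqrt k\,\eps},
 \label{eq:dim}
\end{equation}
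and write $\Dim_j=\Dim_{\omega_j}(\eps)$. We call $\omega$ \emph{ellipsoidal} if, for every $\delta>0$, some centered and possibly degenerate ellipsoid $E$ satisfies $E\subseteq W_\omega(\delta)\subseteq2E$. All moduli of the form $\norm{B_1v}^{p_1}+\norm{B_2v}^{p_2}$, with arbitrary matrices and $p_1,p_2\in[1,2]$, are ellipsoidal. Table~\ref{tab:classes} lists examples. The calculations are in Appendix~\ref{app:basic}.

\begin{table}[t]
\centering\small
\caption{Effective dimensions of some ellipsoidal classes. The eigenvalues of $H\succeq0$ are $\mu_1\ge\mu_2\ge\cdots$. In the last row, $\dim V=k\ge1$ and $\eta\le G$.}
\label{tab:classes}
\begin{tabular}{lll}
\toprule
Class & $\omega(v)$ & $\Dim_\omega(\eps)$\\
\midrule
$M$-Lipschitz & $2M\norm v$ & $O\big(1+(MR/\eps)^2\big)$\\[2pt]
$M$-smooth & $M\norm v^2/2$ & $O\big(1+\sqrt{MR^2/\eps}\big)$\\[2pt]
H\"older, $1\le p\le2$ & $M\norm v^p$ & $O\big(1+(MR^p/\eps)^{2/(3p-2)}\big)$\\[2pt]
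Hessian at most $H$ & $v^\top Hv/2$ & $1+\frac12\sum_k\log_+\frac{2\mu_kR^2}{k^2\eps}$\\[2pt]
Subgradients within $\eta$ of $V$ & $2G\norm{\Pi_Vv}+2\eta\norm v$ &
$O\big(k\log(2+\frac{RG}{\sqrt k\eps})+(\eta R/\eps)^2\big)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The certificate.}
A call to oracle $j$ at $x_i$ gives the minorant $\ell_i(x)=f_j(x_i)+\ip{g_i}{x-x_i}$. Let $\underline f_j$ be the maximum of the minorants obtained so far for term $j$, and put
\begin{equation}
 L=\min_{x\in X}\sum_j\underline f_j(x)\le F_*.
 \label{eq:L}
\end{equation}
By the minimax theorem, the same value is obtained from one convex combination of minorants per term. If $\widehat x\in X$ and $U\ge F(\widehat x)$, then $F(\widehat x)-F_*\le U-L$. This inequality uses convexity only.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:main}, let $b_j\ge\max\{\Dim_j,\Lambda\}$ for every $j$. Algorithm~\ref{alg:main} is deterministic, takes only $X,R,G,\eps,b_1,\ldots,b_m$ as input, and queries only points of $X$. It returns $\widehat x\in X$ with
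\[
 F(\widehat x)-F_*\le U-L\le\eps,
\]
and it calls oracle $j$ at most $Cm^{12}b_j$ times, simultaneously for all $j$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The count for term $j$ does not depend on $d$ or on the moduli of the other terms, except through $\Dim_j$ and $\Lambda$. The numbers $b_j$ can also be found during the run.

\begin{corollary}
\label{cor:free}
Under Assumption~\ref{ass:main}, a deterministic method with input $X,R,G,\eps$ returns the same guarantee after
\[
 O\Big(m^{12}(\Dim_j+\Lambda)\sum_{i=1}^m\log(2\Dim_i)\Big)
\]
calls to oracle $j$. For $m=1$ it makes $O(\Dim_1+\Lambda)$ calls.
\end{corollary}
The proof is in Appendix~\ref{app:finish}.

\begin{example}
\label{ex:two}
Under Assumption~\ref{ass:main}, let the subgradients of $f_1$ on $X$ lie within $\eta$ of an unknown $k$-dimensional space, and let $f_2$ be $M$-smooth. With $b_1,b_2$ taken from Table~\ref{tab:classes}, the two oracles are called
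\[
 O\big(k\Lambda+(\eta R/\eps)^2\big)\qquad\text{and}\qquad O\big(\sqrt{MR^2/\eps}+\Lambda\big)
\]
times. If $\nabla^2f_2\preceq H$ for an unknown matrix with $\mu_i\le Mi^{-2}$, the second count becomes $O((MR^2/\eps)^{1/4}+\Lambda)$ and the first is unchanged.

For $f_1$ alone, the approximate-subspace bound of \cite{gladin2026} requires $\eta\le\eps/(4R)$ and has a second logarithmic factor. That method, unlike ours, accepts inexact subgradients, needs no function values, and compresses its records.
\end{example}

\section{A cutting-plane method with one localizer per term}
\label{sec:method}
Rescale the variables and function values so that $R=\eps=1$. This preserves $\Dim_j$ and $\Lambda$, and now $G\ge1$. Fix $x_0\in X$, query every oracle there, and subtract constants so that $f_j(x_0)=0$. Put
\begin{equation}
 q=200m^2,\qquad\theta=1/q,\qquad
 n_j=\text{the least power of two with }n_j\ge4\cdot10^4q^5b_j.
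 \label{eq:params}
\end{equation}
Order the terms so that $n_1\le\cdots\le n_m$, and set $n_{m+1}=n_m$.

\paragraph{Records and localizers.}
Each call to oracle $j$ creates a record $i$ containing $x_i$, $g_i$, and $\ell_i$. The records of one term form a tree whose root is the record $0$ at $x_0$. The algorithm assigns a parent $i^-$ to every other record. Starting from $\rho_0=0$, define
\begin{equation}
 e_i=f_j(x_{i^-})-\ell_i(x_{i^-})\ge0,\qquad
 \rho_i=(1-\theta)\rho_{i^-}+e_i/4,\qquad
 \sigma_i=\sqrt{1+n_j\rho_i}.
 \label{eq:reserve}
\end{equation}
The \emph{reserve} $\rho_i$ rises when the subgradient jumps and then decays slowly. It determines how far each cut is relaxed in the localizer
\begin{equation}
 K_j=\{(x,s)\in\R^d\times\R:\ \ell_i(x)-s\le\theta\sigma_i\text{ for all records }i\text{ of term }j\}.
 \label{eq:localizer}
\end{equation}

\paragraph{The common center.}
Let $\pi_j=N(0,I_d/n_j)\otimes N(0,G^2)$. For $p\in\R^{d+1}$ and $\gamma>0$, define
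\[
 \psi_j(p)=\sup_{\vartheta\in\R^{d+1}}\Big\{\ip\vartheta p-\log\int_{K_j}e^{\ip\vartheta\zeta}\,d\pi_j(\zeta)\Big\},
 \qquad
 \chi(\gamma)=\frac1\gamma+1-\frac{\log\gamma}\Lambda.
\]
Given the current upper bound $U$, the \emph{center} $(z,s)$ is the minimizer in
\begin{equation}
 \Phi=\min\Big\{\chi(U-\ind^\top s)+\sum_{j=1}^m\frac{\psi_j(z,s_j)}{n_j}:\
 z\in X,\ s\in[-2G,2G]^m,\ \ind^\top s\le U-1\Big\}.
 \label{eq:center}
\end{equation}
It proposes a solution $z$ and a value $s_j$ for each term. This convex problem involves no oracle call. A term with small $n_j$ has a large weight, so one of its cuts counts as much as many cuts of a term that is queried often.

\paragraph{The method.}
The \emph{state} consists of a point $y\in X$, a vector $u\in\R^m$ of target values, and one \emph{current record} per term. The pair $(y,u)$ moves toward the center in small steps. Term $j$ checks its target once every $n_m/n_j$ steps. If the check fails, those steps are undone. Restoring a state never deletes records or cuts.

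\begin{procedure}[H]
\caption{$\mathrm{Advance}(j)$}
\label{proc:advance}
\small
\begin{algorithmic}[1]
\If{$j=m+1$}
 \State Compute the center $(z,s)$
 \State $(y,u)\gets(1-\alpha_m)(y,u)+\alpha_m\big(z,\,s+\frac\gamma{4m}\ind\big)$; \Return
\EndIf
\Loop\Comment{each pass is an \emph{attempt} of term $j$}
 \State Save the state
 \State Call $\mathrm{Advance}(j+1)$ exactly $n_{j+1}/n_j$ times
 \State Query oracle $j$ at $y$; the new record $i$ is a child of the current record of term $j$
 \State \textbf{if} $f_j(y)+\rho_i\le u_j$ \textbf{then} make $i$ current and \Return
 \State Restore the saved state\Comment{the attempt \emph{fails}}
\EndLoop
\end{algorithmic}
\end{procedure}

\begin{algorithm}[H]
\caption{Dimension-adaptive sliding}
\label{alg:main}
\small
\begin{algorithmic}[1]
\State $\widehat x\gets x_0$; $y\gets x_0$; $u\gets0$; $U\gets0$; make the roots current
\Loop\Comment{each pass is a \emph{round}}
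 \State Compute the center $(z,s)$; $\gamma\gets U-\ind^\top s$; $r\gets(1/\gamma+1/\Lambda)^{-1}$
 \State $\alpha_j\gets1-e^{-r/n_j}$ for all $j$
 \State Save the state and call $\mathrm{Advance}(1)$
 \State \textbf{if} $\ind^\top u\le U-\alpha_1\gamma/4$ \textbf{then} $\widehat x\gets y$, $U\gets\ind^\top u$ \textbf{else} restore the saved state
\EndLoop
\end{algorithmic}
\emph{Stopping test.} After initialization, after every later oracle call, and after every change of $U$, return $(\widehat x,U,L)$ if $U-L\le1$.
\end{algorithm}

The analysis compares two bounds on $\Phi$. Every failed attempt of term $j$ raises $\Phi$ by order $1/n_j$, and every round raises it by order $1/n_1$. On the other hand, $\Phi=O(m)$ as long as the stopping test fails. The second bound is the only place where the moduli are used.

\section{Lower bounds}
\label{sec:lower}
The effective dimension is essentially the cost of a term on its own.

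\begin{theorem}
\label{thm:lower}
Let $X=R\Ball$ and $0<\eps\le RG$, and let $\omega$ be a modulus with $W_\omega(\eps)\subseteq G\Ball$. Suppose that a deterministic method finds an $\eps$-minimizer over $X$ of every $G$-Lipschitz $f\in\mathcal F(\omega)$ with at most $N$ calls. The method may know $\omega$ and may query outside $X$. Then
\[
 N+1\ge\frac{c\,\Dim_\omega(\eps)}{1+\log\log(4RG/\eps)}.
\]
If $\omega$ is ellipsoidal, then $N+1\ge c\,\Dim_\omega(\eps)$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\begin{corollary}
\label{cor:opt}
Let $X=R\Ball$ and $0<\eps\le RG$, and let each $\omega_j$ be ellipsoidal with $W_{\omega_j}(\eps)\subseteq G\Ball$. Let $N_j^*$ be the least $N$ for which a method as in Theorem~\ref{thm:lower} exists for $\omega_j$. Every deterministic method for the sums in Assumption~\ref{ass:main} calls oracle $j$ at least $N_j^*$ times in the worst case. Given $N_1^*,\ldots,N_m^*$, Algorithm~\ref{alg:main} calls oracle $j$
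\[
 O\big(m^{12}(N_j^*+\Lambda)\big)
\]
times, for all $j$ simultaneously. For moduli that are not ellipsoidal, the same holds with an additional factor $1+\log\Lambda$.
\end{corollary}
For the first claim, set the other terms to zero. The remaining claims follow by choosing the $b_j$ in Theorem~\ref{thm:main} from the bounds of Theorem~\ref{thm:lower}.

The dependence on $m$ cannot be made logarithmic.

\begin{theorem}
\label{thm:many}
Let $d\ge2m^2$, $X=\Ball$, and $\eps<1/\sqrt m$. Consider sums of $m$ convex $2$-Lipschitz functions, each of which depends on one unknown linear form. Every deterministic method that finds an $\eps$-minimizer of each such sum makes at least $m(m+1)/2$ calls in the worst case.
\end{theorem}
The proof is in Appendix~\ref{app:many}. At $\eps=1/(2\sqrt m)$, these terms have $\Dim_j+\Lambda=O(\log(2m))$, yet some oracle is called at least $m/2$ times. Hence the factor $m^{12}$ in Theorem~\ref{thm:main} cannot be replaced by $o(m/\log m)$.

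\section{Discussion}
A term with few informative directions keeps its cutting-plane rate when it is added to a high-dimensional term, and a smooth term keeps its accelerated rate. Both are cases of one bound, which is governed by the widths of the gradient differences of each term separately.

The result concerns information rather than running time. We assume exact function values and exact solutions of \eqref{eq:center}, we keep all records, and the constants are far too large for practical use. We report no experiments. The lower bounds apply to deterministic methods only.

Several questions remain. The true dependence on $m$ lies between $m/\log m$ and $m^{12}$. We do not know whether the extra factor in Corollary~\ref{cor:free} is necessary for $m\ge2$, or whether the $\log\log$ loss in Theorem~\ref{thm:lower} can be removed. It would also be useful to combine the method with the compressed records of \cite{gladin2026}.

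\subsection*{AI use statement}
This manuscript, including its proofs, was produced by a generative AI model. It has not been independently verified.

\appendix
\section{Moduli and effective dimension}
\label{app:basic}
We drop the subscript $\omega$, and for $t>0$ we write $\Dim[t]=1+\sum_k\log_+(ta_k)$. Thus $\Dim=\Dim[1]$. We repeatedly use
\begin{equation}
 \sum_{k\ge1}\log_+(x/k)\le\int_0^x\log(x/y)\,dy=x\qquad(x>0).
 \label{eq:logsum}
\end{equation}

\begin{lemma}
\label{lem:basic}
Let $\omega$ be a modulus and let $t\ge1$.
\begin{enumerate}
\item[(a)] If $f\in\mathcal F(\omega)$, $g\in\partial f(x)$, and $g'\in\partial f(y)$, then $g-g'\in W(e)$ for $e=f(y)-f(x)-\ip g{y-x}$.
\item[(b)] $W(\delta)\subseteq W(t\delta)\subseteq\sqrt t\,W(\delta)$ for every $\delta>0$.
\item[(c)] The sequence $\sqrt k\,a_k$ is nonincreasing, and $\Dim[t\tau]\le4t^2\Dim[\tau]$ for every $\tau>0$.
\end{enumerate}
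\end{lemma}
\begin{proof}
(a) For every $v$,
\[
 f(x)+\ip g{y+v-x}\le f(y+v)\le f(y)+\ip{g'}v+\omega(v).
\]
Hence $\ip{g-g'}v-\omega(v)\le e$.

(b) We have $\omega^*(\sqrt t\,h)=\sup_v\{t\ip hv-\omega(\sqrt t\,v)\}\ge t\,\omega^*(h)$. This gives the second inclusion, and the first is immediate.

(c) Both the widths and the sets $W(\eps/k)$ decrease with $k$, which proves the first claim. The second uses only this monotonicity, so we may take $\tau=1$. Let $Q=\lceil t^2\rceil\le2t^2$. For $k\ge Q$ we have $ta_k\le a_{\lfloor k/Q\rfloor}$, and each index on the right occurs $Q$ times. For $k<Q$ we have $ta_k\le a_1\sqrt{Q/k}$. By \eqref{eq:logsum},
\[
 \Dim[t]\le1+Q\log_+a_1+Q/2+Q(\Dim-1)\le2Q\Dim.\qedhere
\]
\end{proof}

\paragraph{The examples.}
For $\omega=M\norm\cdot^p$, the set $W(\delta)$ is a ball of radius
\[
 \inf_{t>0}\frac{Mt^p+\delta}t\le2M^{1/p}\delta^{1-1/p}.
\]
Thus $a_k\le2(MR^p/\eps)^{1/p}k^{1/p-3/2}$, and \eqref{eq:logsum} gives the first three rows of Table~\ref{tab:classes}. For $\omega(v)=v^\top Hv/2$ we have $W(\delta)=\sqrt{2\delta}\,H^{1/2}\Ball$, which gives the fourth row.

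In the last row, \eqref{eq:class} follows from $f(x+v)-f(x)-\ip gv\le\ip{g'-g}v$ for $g'\in\partial f(x+v)$. Here $W(\delta)=2G(\Ball\cap V)+2\eta\Ball$. Its first $k$ widths are at most $4G$ and the others are at most $2\eta$, so \eqref{eq:logsum} applies again. It is enough that the subgradients returned on $X$ satisfy the stated condition. Indeed, we may replace $f$ by the supremum of the corresponding minorants, which leaves all oracle answers on $X$ valid.

Finally, for $\omega_i=\norm{B_i\,\cdot}^{p_i}$, the set $E_i=W_{\omega_i}(\delta)$ is a multiple of $B_i^\top\Ball$ and hence an ellipsoid. For $\omega=\omega_1+\omega_2$, the conjugate is the infimal convolution of $\omega_1^*$ and $\omega_2^*$. Therefore
\[
 W(\delta)\subseteq E_1+E_2\subseteq W(2\delta)\subseteq\sqrt2\,W(\delta).
\]
Let $E$ be the ellipsoid whose squared support function is the sum of those of $E_1$ and $E_2$. Then $E\subseteq E_1+E_2\subseteq\sqrt2E$, so $E/\sqrt2\subseteq W(\delta)\subseteq\sqrt2E$ and $\omega$ is ellipsoidal.

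\section{Analysis of the cutting-plane method}
\label{app:upper}
We use the normalization of Section~\ref{sec:method}. Unless $b_j\ge\Dim_j$ is stated explicitly, we assume only $b_j\ge\Lambda$. We need four standard facts.
\begin{enumerate}
\item[(F1)] The function $\psi_j$ is convex and lower semicontinuous. It is infinite outside the interior of $K_j$ and differentiable in the interior. At an interior point $p$, the supremum is attained at $\vartheta=\nabla\psi_j(p)$, and the probability measure on $K_j$ proportional to $e^{\ip\vartheta\zeta}d\pi_j(\zeta)$ has mean $p$ \cite[Chapters 3 and 5]{brown1986}.
\item[(F2)] If a closed halfspace does not contain the mean of a log-concave probability density, then its probability is at most $1-1/e$. This is Gr\"unbaum's inequality; see \cite{lovasz2007}.
\item[(F3)] A centered Gaussian measure of an intersection of symmetric slabs does not fall below the product of the measures of one slab and of the intersection of the others \cite{sidak1967}. By induction, it is at least the product of the measures of all slabs.
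\item[(F4)] A centered Gaussian measure $\mathbb P$ satisfies $\mathbb P(\frac12(C-C))\ge\mathbb P(C)$ for every convex set $C$, by symmetry and log-concavity \cite{prekopa1971}.
\end{enumerate}
We also use an elementary property. If a point minimizes the sum of two convex functions, and the first is differentiable there, then the point remains a minimizer when the first is replaced by its linearization.

\subsection{Validity and the effect of a failed attempt}
Let $x^\circ$ attain the minimum in \eqref{eq:L}, and put $s_j^\circ=\underline f_j(x^\circ)$. Since $\ell_0\le\underline f_j\le f_j$, we have $|s_j^\circ|\le2G$. If the stopping test fails, then $(x^\circ,s^\circ)$ is feasible in \eqref{eq:center}, and $(x^\circ,s_j^\circ)$ is an interior point of $K_j$. So the center exists whenever the algorithm asks for it.

The bound $U$ never increases and the localizers never grow. Since $\chi$ is decreasing, the objective in \eqref{eq:center} is pointwise nondecreasing in time, and the feasible set shrinks. Taking $\vartheta=0$ shows that $\psi_j\ge0$. Also $\chi\ge0$ on the feasible set, because $U-\ind^\top s\le2mG$. Hence $\Phi$ is nonnegative and nondecreasing. In every round,
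\begin{equation}
 \gamma\ge1,\qquad r\le\min\{\gamma,\Lambda\},\qquad
 \frac r{2n_j}\le\alpha_j\le\frac r{n_j}\le\frac\theta2.
 \label{eq:steps}
\end{equation}

Induction on the recursion gives the following invariant. Whenever $\mathrm{Advance}(j)$ starts an attempt or returns, the current record $i$ of every term $j'\ge j$ satisfies
\begin{equation}
 x_i=y,\qquad f_{j'}(y)+\rho_i\le u_{j'}.
 \label{eq:invariant}
\end{equation}
In particular, $F(\widehat x)\le U$ at all times.

Consider an attempt of term $j$ that starts at $(y,u)$ and makes its query at $(y^+,u^+)$. Exactly $n_m/n_j$ of its elementary steps have not been undone, and $(1-\alpha_m)^{n_m/n_j}=1-\alpha_j$. Therefore
\begin{equation}
 (y^+,u^+)=(1-\alpha_j)(y,u)+\alpha_j\Big(\bar z,\ \bar s+\frac\gamma{4m}\ind\Big),
 \label{eq:average}
\end{equation}
where $(\bar z,\bar s)$ is a convex combination of centers computed during the attempt.

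\begin{lemma}
\label{lem:cut}
If an attempt of term $j$ fails, then the new cut in $K_j$ is violated by $(z,s_j)$ for some center $(z,s)$ computed during that attempt.
\end{lemma}
\begin{proof}
Let $i$ be the new record and write $\alpha=\alpha_j$. By \eqref{eq:average},
\[
 f_j(y^+)=\ell_i(y^+)=(1-\alpha)\big(f_j(y)-e_i\big)+\alpha\ell_i(\bar z).
\]
Failure means $f_j(y^+)+\rho_i>u_j^+$. We also have $u_j\ge f_j(y)+\rho_{i^-}$ by \eqref{eq:invariant}. Substituting \eqref{eq:reserve} and using $\alpha\le\theta/2$ gives
\[
 \alpha\Big(\ell_i(\bar z)-\bar s_j-\frac\gamma{4m}\Big)
 >(\theta-\alpha)\rho_{i^-}+\Big(\frac34-\alpha\Big)e_i\ge\frac\theta2\rho_i.
\]
Now $\alpha\le\gamma/n_j$ and $\gamma/(4m)\ge\theta\gamma\ge\frac\theta2(\gamma+1/\gamma)$. Hence
\[
 \ell_i(\bar z)-\bar s_j>\frac\theta2\Big(\gamma+\frac{1+n_j\rho_i}\gamma\Big)\ge\theta\sigma_i.
\]
The average of the centers violates an affine inequality, so one of them does.
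\end{proof}

\subsection{The potential bounds the number of attempts}
\begin{lemma}
\label{lem:progress}
At any time, term $j$ has started at most $n_j(1+11m\Phi)$ attempts.
\end{lemma}
\begin{proof}
\emph{Failed attempts.} Take the center from Lemma~\ref{lem:cut}. Let $\psi_j$ and $\Phi$ refer to the time at which it was computed, and let primes refer to the end of the attempt. Put $p=(z,s_j)$ and $\vartheta=\nabla\psi_j(p)$. By (F1) and (F2), the new cut multiplies $\int_{K_j}e^{\ip\vartheta\zeta}d\pi_j$ by at most $1-1/e<e^{-1/3}$. Using this $\vartheta$ in the supremum that defines $\psi_j'$, we obtain
\[
 \psi_j'(p')\ge\psi_j(p)+\ip\vartheta{p'-p}+\frac13\qquad\text{for all }p'.
\]
Linearizing $\psi_j$ at the center leaves the minimum in \eqref{eq:center} unchanged, and all other terms can only increase. Thus $\Phi'\ge\Phi+1/(3n_j)$. The attempts of one term occupy disjoint intervals of time. Consequently, the number $J_j$ of failed attempts of term $j$ satisfies $J_j/n_j\le3\Phi$.

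\emph{Rounds.} Let $U,\gamma,r,\Phi$ refer to the start of a round, and note that $\chi'(\gamma)=-1/(r\gamma)$. At a later time, let the upper bound be $U'$, let the minimizer in \eqref{eq:center} be $(z',s')$ with value $\Phi'$, and put $\gamma'=U'-\ind^\top s'$. Linearizing $\chi$ at the initial center gives
\begin{equation}
 \Phi'\ge\Phi+\big[\chi(\gamma')-\chi(\gamma)-\chi'(\gamma)(\gamma'-\gamma)\big]+\frac{U-U'}{r\gamma}.
 \label{eq:round}
\end{equation}
The bracket is nonnegative by convexity. If the round is accepted, then $U-U'\ge\alpha_1\gamma/4$, so $\Phi$ rises by at least $\alpha_1/(4r)\ge1/(8n_1)$.

Suppose that the round is rejected. Since $\ind^\top u=U$ at its start, \eqref{eq:average} with $j=1$ gives $U-\ind^\top\bar s<\gamma/2$. Some center in the round therefore has $\gamma'<\gamma/2$. The bracket in \eqref{eq:round} is then at least its value at $\gamma/2$, which is
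\[
 \frac1{2\gamma}+\frac{\log2-1/2}\Lambda\ge\frac1{8r}\ge\frac1{8n_1}.
\]
Thus the number $T$ of completed rounds satisfies $T/n_1\le8\Phi$.

\emph{Counting.} Let $A_j$ be the number of attempts started by term $j$. Each call to $\mathrm{Advance}(j)$ starts one attempt, and each failure starts one more. Hence $A_1\le T+1+J_1$ and $A_{j+1}\le A_jn_{j+1}/n_j+J_{j+1}$. It follows that
\[
 \frac{A_j}{n_j}\le\frac{T+1}{n_1}+\sum_{i\le j}\frac{J_i}{n_i}\le1+(8+3m)\Phi.\qedhere
\]
\end{proof}

\subsection{The localizers retain Gaussian mass}
Fix a term $j$ and write $n=n_j$. For its records $i\ne0$, define
\begin{equation}
 h_i=\frac{g_i-g_{i^-}}{2\sigma_i},\qquad\kappa=\frac{\theta^2}{24},\qquad
 \mathcal I_j=\log\det\Big(I+\frac2{\kappa^2n}\sum_ih_ih_i^\top\Big).
 \label{eq:info}
\end{equation}
The number $\mathcal I_j$ can be computed from the records.

\begin{lemma}
\label{lem:det}
If $b_j\ge\Dim_j$ and term $j$ has at most $qn$ records, then $\mathcal I_j\le7n$.
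\end{lemma}
\begin{proof}
By \eqref{eq:reserve}, $e_i\le4\sigma_i^2/n$. Parts (a) and (b) of Lemma~\ref{lem:basic} therefore give $h_i\in W(1/n)$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the matrix added to $I$ in \eqref{eq:info}, padded with zeros. Put $t^2=2q/\kappa^2=1152q^5$. For $k\le n$ we have $w_k(W(1/n))\le\sqrt k\,a_k$. The sum of the eigenvalues of $\sum_ih_ih_i^\top$ from the $k$th onward is at most $\sum_i\dist(h_i,V)^2$ for every subspace $V$ with $\dim V<k$. Hence
\[
 \sum_{l\ge k}\mu_l\le kt^2a_k^2\qquad(k\le n).
\]
In particular, $\mu_{2k}\le\mu_{2k-1}\le t^2a_k^2$ for $k\le n$, and $\sum_{l>2n}\mu_l\le nt^2a_n^2$.

Lemma~\ref{lem:basic}(c) and \eqref{eq:params} give $\Dim[et]\le4e^2t^2\Dim_j\le n$. This forces $ta_n\le1$, since otherwise each of the first $n$ summands in $\Dim[et]$ would exceed one. Using $\log(1+x^2)\le\log2+2\log_+x$, we conclude that
\[
 \mathcal I_j\le2\sum_{k\le n}\log(1+t^2a_k^2)+n\le2n\log2+4\Dim[t]+n\le7n.\qedhere
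\]
\end{proof}

Only the increments of the gradients are controlled by the modulus. The next lemma passes from increments to the gradients themselves. It uses a covering argument of the kind that relates entropy to small-ball probabilities \cite{kuelbs1993}.

\begin{lemma}
\label{lem:tree}
Suppose that term $j$ has $N$ records, and let $v\sim N(0,I_d/n)$. Then
\[
 \mathbb P\big(|\ip{g_i}v|\le\theta\sigma_i/2\text{ for all }i\big)\ge
 \frac\kappa{2G}\,4^{-\theta N}e^{-3\mathcal I_j/2}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the increments.} Let $B=\frac2{\kappa^2n}\sum_ih_ih_i^\top$ and $\nu=N(0,(I+B)^{-1}/n)$. The density of the law of $v$ with respect to $\nu$ is at least $\det(I+B)^{-1/2}=e^{-\mathcal I_j/2}$. Under $\nu$, the variance $\tau_i$ of $\ip{h_i}v/\kappa$ is at most $1/2$, and
\[
 2\sum_i\tau_i=\tr\big(B(I+B)^{-1}\big)\le\mathcal I_j.
\]
By (F3) and Chebyshev's inequality, the event that $|\ip{h_i}v|\le\kappa$ for all $i\ne0$ has $\nu$-probability at least $\prod_i(1-\tau_i)\ge e^{-\mathcal I_j}$.

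A centered normal variable with variance at most $G^2$ lies in $[-\kappa,\kappa]$ with probability at least $\kappa/(2G)$. Applying (F3) again, the symmetric convex set
\[
 A=\{v:|\ip{g_0}v|\le\kappa,\ |\ip{h_i}v|\le\kappa\text{ for all }i\ne0\}
\]
satisfies $\mathbb P(A)\ge\frac\kappa{2G}e^{-3\mathcal I_j/2}$.

\emph{Step 2: checkpoints.} By \eqref{eq:reserve}, $\sigma_i^2\ge(1-\theta)\sigma_{i^-}^2$. Since $(1-\theta)^q\ge1/4$, every ancestor $a$ within $q$ edges of $i$ satisfies $\sigma_a\le2\sigma_i$. Summing increments along the path gives
\begin{equation}
 |\ip{g_i-g_a}v|\le\beta\sigma_i\quad\text{for }v\in A,\qquad\beta:=4q\kappa=\theta/6.
 \label{eq:path}
\end{equation}
Choose a residue modulo $q$ that is taken by the depths of at most $N/q$ records. Call these records and the root \emph{checkpoints}. Every record other than the root has a checkpoint among its proper ancestors within $q$ edges.

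\emph{Step 3: covering.} For each checkpoint $i$, divide the range of $\ip{g_i}v$ into half-open cells of length $2\beta\sigma_i$, one of them centered at zero. On $A$, the cell of the root is the central one. Suppose that the cell of the nearest checkpoint $a$ above $i$ is known. Its length is at most $4\beta\sigma_i$. By \eqref{eq:path}, $\ip{g_i}v$ then lies in an interval of length at most $6\beta\sigma_i$, which meets at most four cells.

Thus $A$ splits into at most $4^{N/q}$ convex pieces, on each of which all cells are fixed. One piece $C$ has $\mathbb P(C)\ge4^{-\theta N}\mathbb P(A)$, and by (F4) the same bound holds for $\frac12(C-C)$. Every $v$ in this last set belongs to $A$ and satisfies $|\ip{g_a}v|\le\beta\sigma_a$ at all checkpoints. For any record $i$, take a checkpoint $a$ within $q$ edges above it, or $a=i$ for the root. Then \eqref{eq:path} gives
\[
 |\ip{g_i}v|\le\beta\sigma_a+\beta\sigma_i\le3\beta\sigma_i=\theta\sigma_i/2.\qedhere
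\]
\end{proof}

\begin{lemma}
\label{lem:bounded}
Suppose that $U-L>1$ and that every term $j$ has at most $qn_j$ records and satisfies $\mathcal I_j\le7n_j$. Then $\Phi\le16m$.
\end{lemma}
\begin{proof}
Fix $j$, and put $p=(x^\circ,s_j^\circ)$ and
\[
 E=\{(v,\xi):|\ip{g_i}v|\le\theta\sigma_i/2\text{ for all records }i,\ |\xi|\le\theta/2\}.
\]
Since $\ell_i(x^\circ)\le s_j^\circ$ and $\sigma_i\ge1$, we have $p+E\subseteq K_j$. Let $\Sigma$ be the covariance matrix of $\pi_j$. The symmetry of $E$ and Jensen's inequality show that, for every $\vartheta$,
\[
 \int_{p+E}e^{\ip\vartheta{\zeta-p}}d\pi_j(\zeta)
 =e^{-p^\top\Sigma^{-1}p/2}\int_Ee^{\ip{\vartheta-\Sigma^{-1}p}\zeta}d\pi_j(\zeta)
 \ge e^{-p^\top\Sigma^{-1}p/2}\pi_j(E).
\]
We have $p^\top\Sigma^{-1}p\le n_j+4$, and the condition on $\xi$ has probability at least $\kappa/(2G)$. Lemma~\ref{lem:tree} now gives
\[
 \psi_j(p)\le\frac{n_j}2+2+n_j\log4+\frac{21}2n_j+2\log\frac{2G}\kappa\le14n_j.
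\]
The last step uses $2+2\log(48q^2G)\le n_j$, which follows from \eqref{eq:params} and $b_j\ge\Lambda$. Evaluating \eqref{eq:center} at $(x^\circ,s^\circ)$ yields $\Phi\le\chi(1)+14m\le16m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:free}}
\label{app:finish}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on the calls that every term $j$ has at most $qn_j$ records. This holds after initialization. Before any later call, the stopping test has failed for the current data. Lemmas~\ref{lem:det} and~\ref{lem:bounded} then give $\Phi\le16m$. Each attempt of a term makes at most one call to its oracle. By Lemma~\ref{lem:progress}, the number of records of term $j$, including the root and the call about to be made, is at most
\[
 1+n_j(1+176m^2)\le qn_j.
\]
This completes the induction.

Only finitely many steps occur between two calls, so the algorithm stops, and it can stop only with $U-L\le1$. By \eqref{eq:params}, $qn_j\le8\cdot10^4q^6b_j=O(m^{12}b_j)$. All queries are convex combinations of $x_0$ and centers, so they lie in $X$. The certificate is valid by \eqref{eq:L} and \eqref{eq:invariant}.
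\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Start with $b_j=\Lambda$ for all $j$. After each call to oracle $j$, compute $\mathcal I_j$. If $\mathcal I_j>7n_j$, double $b_j$ and restart the algorithm. The induction above still applies within each run, with this test in place of Lemma~\ref{lem:det}. So each run calls oracle $j$ at most $qn_j$ times.

By Lemma~\ref{lem:det}, $b_j$ is doubled only when $b_j<\Dim_j$. Hence $b_j\le\max\{\Lambda,2\Dim_j\}$ throughout, and there are at most $1+\sum_i\log_2(2\Dim_i)$ runs. For $m=1$, the bounds for successive runs form a geometric series.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}
Until Appendix~\ref{app:many}, we work under the hypotheses of Theorem~\ref{thm:lower}, normalized so that $R=\eps=1$. Put $n=N+1$ and $A=W(1/n)$. We treat the output as an additional query. By repeating it if necessary, we may assume that there are exactly $n$ queries and that one of them is an $\eps$-minimizer.

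\subsection{A smooth maximum that respects the order of its arguments}
Let $\ell_1,\ldots,\ell_K$ be affine functions with slopes in $A$. Define $\phi(s)=0$ for $s\le0$ and $\phi(s)=s-(1-e^{-ns})/n$ for $s\ge0$. Set
\[
 S_K=\ell_K,\qquad S_t=\ell_t+\phi(S_{t+1}-\ell_t)\quad(t<K),\qquad f=S_1/8.
\]

\begin{lemma}
\label{lem:smooth}
The function $f$ is differentiable and $G$-Lipschitz, belongs to $\mathcal F(\omega)$, and satisfies
\[
 \max_t\ell_t-K/n\le8f\le\max_t\ell_t.
\]
If $\max_t\ell_t(x)$ is attained at an index $\tau$, then $f(x)$ and $\nabla f(x)$ are determined by $\ell_1,\ldots,\ell_\tau$.
\end{lemma}
\begin{proof}
The function $\phi$ is convex and continuously differentiable. It satisfies $0\le\phi'\le1$ and $s_+-1/n\le\phi(s)\le s_+$, where $s_+=\max\{s,0\}$. By backward induction, each $S_t$ is convex, its gradient is a convex combination of the slopes, and
\[
 \max_{t'\ge t}\ell_{t'}-(K-t)/n\le S_t\le\max_{t'\ge t}\ell_{t'}.
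\]
The Lipschitz bound follows from $A\subseteq W(1)\subseteq G\Ball$. If $\tau<K$ attains the maximum at $x$, then $S_{\tau+1}(x)\le\ell_\tau(x)$. So $S_\tau$ and $\ell_\tau$ have the same value and gradient at $x$, which proves the last claim.

Fix $v$, let $s=\max_t|\ip{\nabla\ell_t}v|$, and restrict the functions to a line with direction $v$. Each $S_t$ is twice differentiable outside a finite set, because the convex function $S_{t+1}-\ell_t$ is nonpositive on an interval. Since $\phi''\le n(1-\phi')$,
\[
 S_t''=\phi'S_{t+1}''+\phi''\,(S_{t+1}'-\ell_t')^2\le\phi'S_{t+1}''+(1-\phi')\,4ns^2.
\]
Backward induction gives $S_1''\le4ns^2$. Also $|S_1'|\le s$. The linearization error of $f$ at displacement $v$ is therefore at most $\min\{ns^2,s\}/4$.

The slopes lie in the symmetric set $W(1/n)$, so $\omega(v)\ge s-1/n$. If $s\ge2/n$, this gives $\omega(v)\ge s/2$. If $0<s<2/n$, apply the same inequality at $\lambda v$ with $\lambda=2/(ns)$ to get $\omega(v)\ge\omega(\lambda v)/\lambda^2\ge ns^2/4$. In both cases \eqref{eq:class} holds, and the case $s=0$ is trivial.
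\end{proof}

\subsection{An adversary on a box}
\begin{lemma}
\label{lem:box}
Let $g_1,\ldots,g_k\in A$. Suppose that the image of $\Ball$ under $x\mapsto(\ip{g_i}x)_{i\le k}$ contains the box $\prod_i[-r_i,r_i]$. Then $\sum_i\log_+(r_i/512)\le3n$.
\end{lemma}
\begin{proof}
Suppose not. Since $\log16<3$, after discarding some coordinates we can choose integers $P_i\ge1$ with $32\cdot16^{P_i}\le r_i$ and $\sum_iP_i=n$. Let $V_p=16^{p+1}$. The adversary constructs affine functions $\xi_{i,p}$, starting from $\xi_{i,P_i}(x)=\ip{g_i}x/(32\cdot16^{P_i})$, and pieces
\[
 \varphi_{i,p}=V_p\big(|\xi_{i,p-1}|-1\big)/8,\qquad1\le p\le P_i+1.
\]
Each piece is the maximum of two affine functions. These are appended to a list when the piece is constructed. The pieces $\varphi_{i,P_i+1}$ are listed before the first query.

The construction runs through phases $p=\max_iP_i,\ldots,1$. Phase $p$ spends one query on each coordinate with $P_i\ge p$. At a query $x$, choose among the coordinates not yet treated in this phase one with the largest $|\xi_{i,p}(x)|$. Set
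\[
 \xi_{i,p-1}=8\xi_{i,p}\pm4,
\]
with the sign of $\xi_{i,p}(x)$, and list $\varphi_{i,p}$. The slopes of this piece are $\pm2^{p-P_i-1}g_i\in A$.

For either choice of sign,
\begin{equation}
 \varphi_{i,p}\le V_p\big(|\xi_{i,p}|+3/8\big),
 \label{eq:envelope}
\end{equation}
with equality at the query that determines the sign. In particular, the largest listed value at a query of phase $p$ is at least $3V_p/8$. Considering separately the cases $|\xi_{i,p}|\le4$ and $|\xi_{i,p}|\ge4$ in \eqref{eq:envelope} gives
\begin{equation}
 \varphi_{i,p}\le\max\{\varphi_{i,p+1},\,3V_{p+1}/8\}.
 \label{eq:dominate}
\end{equation}

We claim that, at a query $x$ of phase $p$, no future piece exceeds the largest listed value. For future pieces of phase $p$, this follows from \eqref{eq:envelope} and the choice of the coordinate. For a piece of a later phase, iterate \eqref{eq:dominate} until it reaches $\varphi_{i,p}$ or, if $P_i<p$, the listed piece $\varphi_{i,P_i+1}$. The constants that appear are at most $3V_p/8$, which proves the claim.

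Let $f$ be the function of Lemma~\ref{lem:smooth} for the final list, which has $K\le4n$ entries. By the claim, the adversary can return the value and gradient of $f$ at each query using only the entries listed so far. Every query satisfies $8f(x)\ge3V_1/8-4=92$.

On the other hand, the equation $\xi_{i,0}=0$ forces $|\xi_{i,p}|\le1$ for all $p$. It therefore prescribes a value of $\ip{g_i}x$ in $[-r_i,r_i]$. Some $x^*\in\Ball$ satisfies all these equations, and every piece is nonpositive there. Thus $f(x^*)\le0$, and no query is an $\eps$-minimizer. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Write $w_k=w_k(A)$, $\widetilde a_k=w_k/\sqrt k$, and $c_0=1/(1024e)$. Lemma~\ref{lem:basic}(b) gives $a_k\le\max\{1,\sqrt{n/k}\}\,\widetilde a_k$. Together with Lemma~\ref{lem:basic}(c) and \eqref{eq:logsum}, this yields
\begin{equation}
 \Dim\le\frac4{c_0^2}\Dim[c_0]\le\frac4{c_0^2}\Big(1+\frac n2+Z\Big),\qquad
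 Z:=\sum_k\log_+(c_0\widetilde a_k).
 \label{eq:reduce}
\end{equation}

\emph{Ellipsoidal moduli.} Let $E\subseteq A\subseteq2E$. The $i$th principal semiaxis $g_i$ of $E$ has length at least $w_i/2$; we take $g_i=0$ beyond the rank of $E$. These vectors are orthogonal. For $k=3n$, Lemma~\ref{lem:box} thus applies with $r_i=w_i/(2\sqrt k)$, and
\[
 \sum_{i\le k}\log_+\frac{w_i}{1024\sqrt k}\le3n=k.
\]
The last summand is the smallest, so $c_0\widetilde a_k\le1$. Only the first $k$ terms of $Z$ can be nonzero, and \eqref{eq:logsum} gives $Z\le3n+k/2$. Now \eqref{eq:reduce} gives $\Dim\le Cn$.

\emph{General moduli.} Fix $k\ge1$ with $w_{2k}>0$, and choose $g_1,\ldots,g_{2k}\in A$ with the largest Gram determinant. This determinant is positive. By maximality, each $g_i$ is at distance at least $w_{2k}$ from the span of the others. The dual basis $g_1^*,\ldots,g_{2k}^*$ in their span therefore has norms at most $1/w_{2k}$.

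For uniformly random signs $\varsigma_i$, the mean of $\norm{\sum_i\varsigma_ig_i^*}^2$ is at most $2k/w_{2k}^2$. So at least half of the sign vectors satisfy
\[
 \Big\lVert\sum_i\varsigma_ig_i^*\Big\rVert\le\frac{2\sqrt k}{w_{2k}}.
\]
There are more than $\sum_{i<k}\binom{2k}i$ of them. By the Sauer--Shelah lemma \cite{sauer1972}, they realize all sign patterns on some set of $k$ coordinates. On these coordinates, the image of $\Ball$ contains the vertices of the cube with $r_i=w_{2k}/(2\sqrt k)$, and hence the whole cube. Lemma~\ref{lem:box} gives $k\log_+(\widetilde a_{2k}/1024)\le3n$.

The same lemma, applied to a longest vector of $A$, gives $\log_+(\widetilde a_1/512)\le3n$. By monotonicity,
\[
 \log_+(\widetilde a_i/1024)\le9n/i\qquad\text{for all }i\ge1.
\]
The terms of $Z$ with $i\ge9n$ thus vanish. Since $\widetilde a_i\le G$, each remaining term is at most $\min\{\log(4G),9n/i\}$. Therefore
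\[
 Z\le\int_0^{9n}\min\{\log(4G),9n/x\}\,dx=9n\big(1+\log\log(4G)\big),
\]
and \eqref{eq:reduce} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}
\label{app:many}
\begin{proof}
For orthonormal vectors $v_1,\ldots,v_m$, consider the functions
\[
 \varphi_0(x)=\big(m^{-1/2}-\ip{v_1}x\big)_+,\qquad
 \varphi_i(x)=\big(\ip{v_i-v_{i+1}}x\big)_+\quad(1\le i<m).
\]
Their sum vanishes at $m^{-1/2}\sum_iv_i\in\Ball$, and it is at least $m^{-1/2}-\ip{v_m}x$ everywhere. The oracles return the zero subgradient wherever the function value is zero.

The adversary assigns these functions to the oracles in stages $i=0,\ldots,m-1$. Assigned oracles answer truthfully, and unassigned oracles return zero value and zero subgradient. Stage $i$ ends at the call that completes a set of calls, all made during this stage, to each of the $m-i$ unassigned oracles. Before answering that call, the adversary chooses $v_{i+1}$ orthogonal to $v_1,\ldots,v_i$ and to all queries so far. It then assigns $\varphi_i$ to the oracle just called.

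All previous calls to this oracle were made in earlier stages. For $i=0$ there are none. For $i\ge1$, their points are orthogonal to $v_i$ and $v_{i+1}$, so the zero answers were correct.

Completing all stages takes at least $m(m+1)/2$ calls. Suppose that the method stops after fewer calls, in stage $i$. Assign $\varphi_i$ to an unassigned oracle that has not been called in this stage, and assign the later functions arbitrarily. Choose $v_{i+1},\ldots,v_m$ orthogonal to all queries and to the output. This is possible because $d\ge2m^2$. All answers remain correct, and the output has error at least $m^{-1/2}>\eps$.
\end{proof}

\end{document}
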